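\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Sob}{Sob}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\tr}{tr}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sm}{\setminus}
\newcommand{\real}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\title{Independent noise and the existence of Sobol indices\\
  for dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

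\begin{abstract}
  With independent inputs, Sobol indices are nonnegative, ignore the
  inputs that the model does not use, and add up to the total
  indices. We ask for which dependent inputs some family of indices
  keeps the first two properties, and the third up to a constant
  factor. Our main theorem holds for every input distribution and
  requires no linearity or continuity of the indices. It states that
  any such family forces a central limit theorem: sums of many small
  functions of the individual inputs contain Gaussian noise, just as
  if the inputs were independent given a latent variable. We also
  find the best factor in several cases. For Gaussian copulas it is
  exactly a condition number. For two-level inputs and Markov fields,
  latent variables are optimal up to explicit constants. For a
  generic rotation of independent and strongly log-concave sources,
  the factor stays bounded with the dimension if and only if the law
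  of the sources has a Gaussian convolution factor. In particular,
  there are uncorrelated inputs, with a log-density whose Hessian is
  arbitrarily close to that of the standard Gaussian, for which no
  dimension-free Sobol indices exist.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A global sensitivity analysis shares the variability of a model's
output $f(X)$ among the inputs $X_1,\dots,X_d$ and their
interactions. For independent inputs this is done by the Sobol
indices $\Sob_f(B)$, $B\subset D=\{1,\dots,d\}$
\cite{hoeffding,sobol}. They owe their interpretation to three facts.
They are nonnegative. The index of $B$ is unaffected by any term of
the model in which an input of $B$ is missing. And they add up to the
total indices:
\begin{equation}
  \label{eq:tot}
  \sum_{B\cap A\ne\emptyset}\Sob_f(B)=\Tot_f(A),
  \qquad\text{where}\quad
  \Tot_f(A)=\E\var(f(X)|X_{D\sm A}).
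\end{equation}

The total index keeps its meaning when the inputs are dependent: it is
the least mean squared error of a model that does without the inputs
$A$~\cite{hart}. The difficulty is to decompose it.

\subsection{Sobol indices without independence}

One approach generalizes the Sobol
decomposition~\cite{chastaing,ilidrissi25}. Its components were
recently described by a Riesz basis, in fixed dimension and for
densities bounded above and below~\cite{ferrere}. The components are
correlated, and the usual indices derived from them can be
negative~\cite{hart}. A second approach returns one number per input.
Shapley effects~\cite{owenprieur} are nonnegative, but they can be
positive for an input that is absent from the model~\cite{iooss}.
Proportional marginal effects~\cite{herin} correct this, but they do
not measure interactions. A third approach assumes that the input
distribution is given as a mixture of product measures and averages
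the Sobol indices of the components~\cite{bmp,blbpr}.

\subsection{A change of sensitivity measure?}

Mazo~\cite{mazo} starts from a \emph{sensitivity measure}, that is, a
nonnegative set function $\tau$ whose zeros are exactly the sets of
inputs that the model does not need. Sobol indices are then defined as
factorial effects of $\tau$:
\begin{equation}
  \label{eq:mobius}
  \Sob(B)=\sum_{A\subset B}(-1)^{|B\sm A|}\,[\tau(D)-\tau(D\sm A)].
\end{equation}
See also~\cite{ilidrissi23}. This makes sense for all inputs, but the
choice $\tau=\Tot_f$ loses the first two facts. If $X_1,X_2$ are
jointly Gaussian with unit variances and correlation $\rho$, and
$f(x)=x_1$, then $\Sob(\{2\})=\rho^2$ and $\Sob(\{1,2\})=-\rho^2$.

In this framework, however, $\tau$ is free. We can look for another
sensitivity measure that is within a constant factor of $\Tot_f$ and
whose factorial effects have the first two properties. For which
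inputs is there one? What is the best factor? Is weak dependence
enough to keep it bounded when $d$ grows?

\subsection{Main contributions}

We call a rule with the first two properties a \emph{Sobol system}.
Its \emph{efficiency} is the fraction of the total index that it is
guaranteed to recover. The mixtures of~\cite{bmp} provide Sobol
systems whenever the inputs are independent given a latent variable,
that is, whenever they contain independent noise. That construction is
known. Our contribution is the converse: independent noise is
necessary, whatever the rule.

\begin{itemize}
\item For \emph{every} input distribution, a Sobol system forces sums
  of small functions of the inputs to contain as much Gaussian noise
  as a latent variable of the same efficiency would guarantee
  (Theorem~\ref{thm:main} and Corollary~\ref{cor:clt}).
\item Latent variables are exactly optimal for Gaussian copulas, where
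  the best efficiency is the inverse of a condition number
  (Theorem~\ref{thm:gauss}). They are optimal up to a factor 2 for the
  total indices of single two-level inputs, and up to the chromatic
  number for Markov fields (Theorem~\ref{thm:exact}).
\item For generic rotations of independent sources, the best
  efficiency is governed by the largest Gaussian factor of the
  sources (Theorem~\ref{thm:sources}). It follows that weak dependence
  is not enough. The obstruction applies to all generalizations of the
  Sobol decomposition at once (Corollary~\ref{cor:weak}).
\end{itemize}

Sobol systems are defined in Section~\ref{sec:systems}. The main
theorem is proved in Section~\ref{sec:noise}. Best efficiencies are
found in Section~\ref{sec:optimal}, and the consequences for the Sobol
decomposition are drawn in Section~\ref{sec:return}.
Appendix~\ref{sec:appendix} shows that the general converse cannot
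be strengthened to the existence of an exact latent variable.

\section{Sobol systems}
\label{sec:systems}

We first state the axioms, and then give two ways of satisfying them.

\subsection{Definitions}

Let $X$ be a random vector in $\real^d$. A \emph{model} is an element
of $L^2(X)$, the space of square-integrable functions of $X$, with
almost surely equal functions identified. As in~\cite{mazo}, a set $A$
is \emph{superfluous} for $f$ if $f\in L^2(X_{D\sm A})$. We write
$X_{-j}$ for $X_{D\sm\{j\}}$, and $\preceq$ for the usual order on
symmetric matrices. The letter $G$ always denotes a standard Gaussian
vector.

\begin{definition}[Sobol system]
  A Sobol system for $X$ is a family of maps
  $\sigma_B:L^2(X)\to[0,\infty)$, $\emptyset\ne B\subset D$, each
  Borel on finite-dimensional subspaces, such that
  \begin{enumerate}[({S}1)]
  \item $\sum_{B\ne\emptyset}\sigma_B(f)\le\var f(X)$;
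  \item $\sigma_B(af)=a^2\sigma_B(f)$ for all $a\in\real$;
  \item $\sigma_B(f+h)=\sigma_B(f)$ whenever $\{j\}$ is superfluous
    for $h$ for some $j\in B$.
  \end{enumerate}
  We put
  \[
    \tau_f(A)=\sum_{B\cap A\ne\emptyset}\sigma_B(f),
    \qquad
    \sigma_\emptyset(f)=\E f(X)^2-\sum_{B\ne\emptyset}\sigma_B(f)\ge0.
  \]
\end{definition}

By M\"obius inversion, the numbers $\sigma_B(f)$, $B\ne\emptyset$, are
the factorial effects~\eqref{eq:mobius} of $\tau_f$. Applying (S3) with
$h=-\E(f(X)|X_{D\sm A})$, and then (S1), we get
\begin{equation}
  \label{eq:upper}
  \tau_f(A)\le\Tot_f(A).
\end{equation}

\begin{definition}[efficiency]
  A Sobol system has \emph{efficiency} $\eta\in[0,1]$ if
  $\tau_f(A)\ge\eta\Tot_f(A)$ for all $f$ and $A$. It has \emph{weak
    efficiency} $\eta$ if this holds for all $f$ and all singletons
  $A$. The suprema of these numbers over all systems are denoted by
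  $\eta(X)$ and $\eta_1(X)$, respectively.
\end{definition}

Clearly $\eta(X)\le\eta_1(X)$. If the efficiency $\eta$ is positive
then $\tau_f$ is a sensitivity measure. The rescaled indices
$\sigma_B(f)\var f(X)/\tau_f(D)$ of a nonconstant model then sum to
the variance and satisfy~\eqref{eq:tot} up to a factor between $\eta$
and $1/\eta$.

\begin{remark}
  The axioms are automatic for variance-like measures. Suppose that
  $\tau_f$ is a sensitivity measure for each $f$, that $\tau_f(A)$ is
  a quadratic form in $f$, that $\tau_f(D)\le\var f(X)$, and that the
  indices~\eqref{eq:mobius} are nonnegative. Each index $\sigma_B$ is
  then a nonnegative quadratic form. In (S3) we have
  $\sigma_B(h)\le\tau_h(\{j\})=0$, so (S3) follows from the
  Cauchy--Schwarz inequality.
\end{remark}

\subsection{Latent systems}

Let $Z$ be a random element given which $X_1,\dots,X_d$ are
independent. As in~\cite{bmp}, let $\sigma^Z_B(f)$ be the expectation
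of the Sobol index of $B$ under the conditional law of $X$ given $Z$.
This is a Sobol system, which we call a \emph{latent system}.
By~\eqref{eq:tot},
\begin{equation}
  \label{eq:latent}
  \tau^Z_f(A)=\E\var(f(X)|X_{D\sm A},Z)
  =\tfrac12\E\bigl(f(X)-f(X'_A,X_{D\sm A})\bigr)^2,
\end{equation}
where $X'$ is a conditionally independent copy of $X$ given $Z$.

The next bound is a form of the known conservation of variance under
Gaussian localization; see~\cite{cheneldan,klartag}. We include its
short proof.

\begin{proposition}
  \label{prop:gaussnoise}
  Let $X=Z+\Psi^{1/2}G$, where $G$ is independent of $Z$ and $\Psi$ is
  diagonal and positive definite. Suppose that the density $e^{-V}$ of
  $X$ satisfies $\nabla^2V\succeq\lambda\Psi^{-1}$ with $\lambda>0$.
  Then $\sigma^Z$ has efficiency $\lambda$.

  \begin{proof}
    Rescale the inputs so that $\Psi=I$. Conditionally on $X_{D\sm A}$,
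    the vector $X_A=Z_A+G_A$ satisfies the same assumptions, so it
    suffices to treat $A=D$. For a bounded $h$ put
    $u(x)=\E(h(Z)|X=x)$. Differentiating Bayes' formula gives
    \[
      \nabla u(x)=\cov(h(Z),Z|X=x),\qquad
      \nabla^2V(x)=I-\cov(Z|X=x).
    \]
    Hence $|\nabla u(x)|^2\le(1-\lambda)\var(h(Z)|X=x)$. Since
    $\nabla^2V\succeq\lambda I$, the Brascamp--Lieb
    inequality~\cite{bl} gives
    $\lambda\var u(X)\le\E|\nabla u(X)|^2$. Therefore
    \[
      \lambda\var u(X)\le(1-\lambda)[\var h(Z)-\var u(X)],
    \]
    that is, $\var\E(h(Z)|X)\le(1-\lambda)\var h(Z)$. An operator and
    its adjoint have the same norm, so
    $\var\E(f(X)|Z)\le(1-\lambda)\var f(X)$. This says that
    $\tau^Z_f(D)\ge\lambda\var f(X)$.
  \end{proof}
\end{proposition}

\subsection{Systems built from decompositions}
\label{sec:decomp}

Call \emph{generalized Sobol decomposition} any family of linearly
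independent subspaces $H_B$ such that
$L^2(X_A)=\bigoplus_{B\subset A}H_B$ for all $A\subset D$. Write
$f=\sum_Bf_B$ accordingly, and suppose that
\begin{equation}
  \label{eq:riesz}
  \gamma_-\sum_B\var f_B(X)\le\var f(X)\le\gamma_+\sum_B\var f_B(X)
  \qquad(f\in L^2(X))
\end{equation}
for positive constants $\gamma_\pm$. Then
$\sigma_B(f)=\gamma_-\var f_B(X)$ is a Sobol system. It has efficiency
$\gamma_-/\gamma_+$, because
\[
  \Tot_f(A)\le\var\sum_{B\cap A\ne\emptyset}f_B(X)
  \le\gamma_+\sum_{B\cap A\ne\emptyset}\var f_B(X).
\]

\section{From Sobol systems to independent noise}
\label{sec:noise}

A latent variable leaves a trace in the law of the inputs. Given $Z$,
a sum of many small functions of the individual inputs is nearly
Gaussian, so its law is nearly a mixture of Gaussians. We now show
that every Sobol system leaves the same trace, although its axioms say
nothing about independence.

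\subsection{The main theorem}

\begin{theorem}
  \label{thm:main}
  Let $X$ be any random vector in $\real^d$ that admits a Sobol system
  with weak efficiency $\eta$. Let $g_1,\dots,g_d:\real\to[-1,1]$ be
  Borel functions. Let $\theta_1,\dots,\theta_d\in\real^k$ be such
  that $L=\sum_j|\theta_j|^3$ lies in $(0,1]$, and put
  \[
    T=\sum_{j=1}^d\theta_j\,g_j(X_j).
  \]
  For each $c\in(0,1/4]$ there are a random set $S\subset D$ and a
  random vector $W\in\real^k$ such that the following hold, with
  $\Gamma=c^{-1}\sum_{j\in S}\theta_j\theta_j^\top$.
  \begin{enumerate}[(i)]
  \item $\Pr\{j\in S\}\ge\eta c\,\E\var(g_j(X_j)|X_{-j})$ for all
    $j\in D$.
  \item $\Pr\{A\subset S\}\le c^{|A|}\,\E\prod_{j\in A}g_j(X_j)^2$ for
    all $A\subset D$.
  \item For all $z\in\real^k$, and a constant $C_k$ depending only on
    $k$,
    \[
      \bigl|\E e^{iz\cdot T}-\E e^{iz\cdot W-z\cdot\Gamma z/2}\bigr|
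      \le4c\sum_j(z\cdot\theta_j)^2\,\E g_j(X_j)^2
      +C_k(1+|z|)^3c^{-3/2}L^{1/4}.
    \]
  \end{enumerate}
\end{theorem}

Statement (iii) compares $T$ with $W+\Gamma^{1/2}G$, where $G$ is
independent of $(S,W)$. Statement (i) bounds the size of this Gaussian
noise from below, and (ii) prevents it from being carried by a rare
event.

\subsection{An auxiliary factorial experiment}

The proof evaluates the Sobol system on a family of models indexed by
a three-level factorial design $\eps\in\{-1,0,1\}^d$ and a location
$y\in\real^k$. The family has two properties. The squared models,
averaged over $\eps$, concentrate near $y=T$. And reversing one sign
$\eps_j$ while shifting $y$ changes the model into its opposite, up to
a term free of $x_j$. No index $\sigma_B$ with $j\in B$ can detect
that change, and this is where the independent signs will come from.

The random set $B$ below is a version of the spectral sample of a
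function~\cite{owen03,gps}. The role of $y$ is modelled on the pointer
in von Neumann's description of measurement~\cite{vonneumann}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We write $g_j$ for $g_j(x_j)$ or $g_j(X_j)$.

  \medskip\noindent\emph{Step 1: the models.}
  Let $\delta\in(0,1/2]$ solve $\delta(1-\delta)=c$, and put
  $a_j=\theta_j/(\sqrt\delta\,(1-\delta))$. Then
  \begin{equation}
    \label{eq:aj}
    |\theta_j|\le|a_j|\le\sqrt{2/c}\,|\theta_j|,\qquad
    0\le c(z\cdot a_j)^2-(z\cdot\theta_j)^2
    =\frac{\delta}{1-\delta}(z\cdot\theta_j)^2\le4c(z\cdot\theta_j)^2.
  \end{equation}
  Let $\nu$ be the law of $d$ independent variables equal to $0$ with
  probability $\delta$ and to each of $\pm1$ with probability
  $(1-\delta)/2$. Put $N(\eps)=\{j:\eps_j\ne0\}$.

  Write $\hat\varphi(\xi)=\int e^{i\xi\cdot y}\varphi(y)\,\diff y$. Fix
  a real Schwartz function $\varphi_0$ on $\real^k$ such that
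  $\int\varphi_0^2=1$ and $\hat\varphi_0$ is supported in the unit
  ball. Let $\omega=L^{-1/4}\ge1$ and
  $\varphi(y)=\omega^{k/2}\varphi_0(\omega y)$. Define
  \begin{equation}
    \label{eq:models}
    f_{\eps,y}(x)=\prod_{j\notin N(\eps)}\sqrt{1-(1-\delta)g_j^2}\;
    \sum_{C\subset N(\eps)}
    \varphi\Bigl(y-\sum_{j\in C}\eps_ja_j\Bigr)
    \prod_{j\in C}\bigl(\sqrt\delta\,\eps_jg_j\bigr).
  \end{equation}
  These models are bounded, lie in a finite-dimensional space, and
  depend continuously on $y$. The Fourier transform
  of~\eqref{eq:models} in $y$ is
  $\hat\varphi(\xi)\prod_jF_j(\eps_j,\xi)$, where
  \[
    F_j(0,\xi)=\sqrt{1-(1-\delta)g_j^2},\qquad
    F_j(\pm1,\xi)=1\pm\sqrt\delta\,g_j\,e^{\pm i\xi\cdot a_j}.
  \]
  The $\nu$-average of
  $F_j(\eps_j,\xi+z)\overline{F_j(\eps_j,\xi)}$ equals
  \[
    w_j(\xi,z)=1+i\sqrt\delta(1-\delta)g_j
    \bigl[\sin((\xi+z)\cdot a_j)-\sin(\xi\cdot a_j)\bigr]
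    -cg_j^2\bigl[1-\cos(z\cdot a_j)\bigr].
  \]
  In particular $w_j(\xi,0)=1$ for all $\xi$, and therefore
  $|w_j(\xi,z)|\le1$ by the Cauchy--Schwarz inequality. Parseval's
  identity gives, for every $x$,
  \begin{equation}
    \label{eq:parseval}
    \sum_\eps\nu(\eps)\int f_{\eps,y}(x)^2e^{iz\cdot y}\,\diff y
    =\int\hat\varphi(\xi+z)\overline{\hat\varphi(\xi)}
    \prod_jw_j(\xi,z)\,\frac{\diff\xi}{(2\pi)^k}.
  \end{equation}
  At $z=0$ the right side is 1. Since
  $\sum_{B\subset D}\sigma_B(f)=\E f(X)^2$, the function
  $\nu(\eps)\sigma_B(f_{\eps,y})$ is a probability density in
  $(B,\eps,y)$. Let $(B,\eps,Y)$ have this density, and define
  \[
    S=B\cap N(\eps),\qquad W=Y-\sum_{j\in S}\eps_ja_j.
  \]

  \medskip\noindent\emph{Step 2: proof of (i) and (ii).}
  Let $\emptyset\ne A\subset N(\eps)$. The terms of~\eqref{eq:models}
  with $C\supset A$ add up to $f^A_{\eps,y}\prod_{j\in A}g_j$, where
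  $f^A_{\eps,y}$ does not involve $x_A$. The Fourier transform of
  $f^A_{\eps,y}$ in $y$ has modulus
  $\delta^{|A|/2}|\hat\varphi(\xi)|\prod_{j\notin A}|F_j(\eps_j,\xi)|$.
  Since $w_j(\xi,0)=1$, we get, for every $x$,
  \begin{equation}
    \label{eq:mass}
    \sum_{\eps:\,A\subset N(\eps)}\nu(\eps)
    \int f^A_{\eps,y}(x)^2\,\diff y
    =(1-\delta)^{|A|}\delta^{|A|}=c^{|A|}.
  \end{equation}
  Each of the other terms of~\eqref{eq:models} lacks some input of
  $A$. By (S3) and (S1),
  \[
    \sum_{B\supset A}\sigma_B(f_{\eps,y})
    \le\E\Bigl[f^A_{\eps,y}(X)^2\prod_{j\in A}g_j^2\Bigr].
  \]
  When $A=\{j\}$, weak efficiency also gives
  \[
    \sum_{B\ni j}\sigma_B(f_{\eps,y})
    \ge\eta\Tot_{f_{\eps,y}}(\{j\})
    =\eta\E\bigl[f^{\{j\}}_{\eps,y}(X)^2\var(g_j|X_{-j})\bigr].
  \]
  Integrate both inequalities over $y$ and over the $\eps$ with
  $A\subset N(\eps)$. By~\eqref{eq:mass} we obtain (ii) and (i).

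  \medskip\noindent\emph{Step 3: $Y$ is close in law to $T$.}
  Let $|\xi|\le\omega$. Expand $w_j$ and $e^{ig_jz\cdot\theta_j}$ to
  second order. The linear terms agree, because
  $\sqrt\delta(1-\delta)a_j=\theta_j$. The quadratic terms are
  $-cg_j^2(z\cdot a_j)^2/2$ and $-g_j^2(z\cdot\theta_j)^2/2$.
  By~\eqref{eq:aj},
  \[
    \bigl|w_j(\xi,z)-e^{ig_jz\cdot\theta_j}\bigr|
    \le2cg_j^2(z\cdot\theta_j)^2+(\omega+|z|)^3|a_j|^3.
  \]
  We insert this in~\eqref{eq:parseval} by means of the inequality
  \begin{equation}
    \label{eq:products}
    \Bigl|\prod_j u_j-\prod_j v_j\Bigr|\le\sum_j|u_j-v_j|
    \qquad(|u_j|,|v_j|\le1).
  \end{equation}
  The weight
  $(2\pi)^{-k}\hat\varphi(\xi+z)\overline{\hat\varphi(\xi)}$ vanishes
  for $|\xi|>\omega$ and has $L^1$ norm at most 1. Its integral is
  $\int\varphi(y)^2e^{iz\cdot y}\,\diff y=1+O_k(|z|/\omega)$. The
  expectation of~\eqref{eq:parseval} at $x=X$ is $\E e^{iz\cdot Y}$.
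  Since $\omega^3L=1/\omega=L^{1/4}$, we conclude that
  \begin{equation}
    \label{eq:YT}
    \bigl|\E e^{iz\cdot Y}-\E e^{iz\cdot T}\bigr|
    \le2c\sum_j(z\cdot\theta_j)^2\E g_j^2
    +O_k\bigl((1+|z|)^3c^{-3/2}L^{1/4}\bigr).
  \end{equation}

  \medskip\noindent\emph{Step 4: $Y$ contains independent signs.}
  Fix $(B,\eps,y)$ and $j\in B\cap N(\eps)$. Let $\eps'$ be $\eps$
  with its $j$th sign reversed, and let $y'=y-2\eps_ja_j$, so that
  $y'-\eps'_ja_j=y-\eps_ja_j$. In the sum $f_{\eps,y}+f_{\eps',y'}$
  the terms with $C\ni j$ cancel. This sum therefore does not involve
  $x_j$, and (S3) and (S2) give
  \[
    \sigma_B(f_{\eps',y'})=\sigma_B(-f_{\eps,y})=\sigma_B(f_{\eps,y}).
  \]
  On the event $\{j\in S\}$, the map $(B,\eps,y)\mapsto(B,\eps',y')$
  thus preserves the law of $(B,\eps,Y)$. It reverses $\eps_j$ and
  leaves $S$, $W$ and the other signs unchanged. It follows that,
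  given $(S,W)$, the signs $\eps_j$, $j\in S$, are independent and
  uniform. Hence
  \[
    \E e^{iz\cdot Y}
    =\E\Bigl[e^{iz\cdot W}\prod_{j\in S}\cos(z\cdot a_j)\Bigr].
  \]
  From $|\cos u-e^{-u^2/2}|\le|u|^3$ and~\eqref{eq:aj} we get
  \[
    \bigl|\cos(z\cdot a_j)-e^{-(z\cdot\theta_j)^2/(2c)}\bigr|
    \le2(z\cdot\theta_j)^2+|z|^3|a_j|^3.
  \]
  By (ii), $\Pr\{j\in S\}\le c\E g_j^2$. So~\eqref{eq:products} yields
  \[
    \bigl|\E e^{iz\cdot Y}-\E e^{iz\cdot W-z\cdot\Gamma z/2}\bigr|
    \le2c\sum_j(z\cdot\theta_j)^2\E g_j^2+(2/c)^{3/2}|z|^3L.
  \]
  Together with~\eqref{eq:YT}, this proves (iii).
\end{proof}

\subsection{Back to limit laws}

In the next statement $k$ is fixed, while $X$, the $g_j$ and the
$\theta_j$ may depend on $d$ in any way.

\begin{corollary}
  \label{cor:clt}
  Suppose that for each $d$ the input vector admits a Sobol system
  with weak efficiency $\eta$. Let $|g_j|\le1$,
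  $0<\max_j|\theta_j|\to0$ and $\sum_j|\theta_j|^2=O(1)$. Suppose that
  $T-b_d$ converges in law to $T_\infty$ for some constant vectors
  $b_d$, and that
  \[
    \sum_j\E\var(g_j(X_j)|X_{-j})\,\theta_j\theta_j^\top\to\Lambda.
  \]
  Then $T_\infty$ has the law of $W_\infty+\Gamma_\infty^{1/2}G$, where
  $G$ is independent of $(W_\infty,\Gamma_\infty)$ and
  $\E\Gamma_\infty\succeq\eta\Lambda$.

  \begin{proof}
    We have $L\to0$. Apply Theorem~\ref{thm:main} with $c=L^{1/8}$. By
    (iii), $W-b_d+\Gamma^{1/2}G$ converges in law to $T_\infty$. By
    (ii),
    \[
      \E(\tr\Gamma)^2\le\Bigl(\sum_j|\theta_j|^2\Bigr)^2
      +c^{-1}\sum_j|\theta_j|^4=O(1).
    \]
    Hence $\Gamma$ is uniformly integrable and $(W-b_d,\Gamma)$ is
    tight. Take a subsequential limit and use (i).
  \end{proof}
\end{corollary}

A latent system with weak efficiency $\eta$ would give the same
conclusion, with the same constant, by the central limit theorem
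applied conditionally on $Z$. Independent inputs show that the
constant cannot be improved.

\section{Optimal systems}
\label{sec:optimal}

We now compare arbitrary Sobol systems with latent ones. For the first
three classes of inputs a latent variable can be obtained directly.
For the fourth we need Theorem~\ref{thm:main}.

\subsection{Gaussian copulas}

Efficiencies do not change under injective Borel transformations of
the individual inputs. The following result therefore covers all
nonsingular Gaussian copulas with continuous margins.

\begin{theorem}
  \label{thm:gauss}
  Let $X$ be Gaussian with nonsingular covariance matrix $\Sigma$. Let
  $\kappa$ be the infimum of the condition number of
  $\Delta\Sigma\Delta$ over positive diagonal matrices $\Delta$. Then
  $\eta(X)=1/\kappa$. Every efficiency attained by a Sobol system is
  attained by a latent system.

  \begin{proof}
    Let $\sigma$ have efficiency $\eta>0$. Let $\Psi$ be the diagonal
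    matrix with entries $\psi_j=\sigma_{\{j\}}(x_j)$. For
    $f(x)=\beta\cdot x$, axioms (S2) and (S3) give
    $\sigma_{\{j\}}(f)=\psi_j\beta_j^2$, and $\sigma_B(f)=0$ when
    $|B|\ge2$. Thus $\tau_f(D)=\beta\cdot\Psi\beta$, and so
    \begin{equation}
      \label{eq:sandwich}
      \eta\Sigma\preceq\Psi\preceq\Sigma.
    \end{equation}
    Conversely, let a diagonal $\Psi$ satisfy~\eqref{eq:sandwich}.
    Write $X=Z+\Psi^{1/2}G$, with $Z$ Gaussian of covariance
    $\Sigma-\Psi$. Since $\Sigma^{-1}\succeq\eta\Psi^{-1}$,
    Proposition~\ref{prop:gaussnoise} shows that $\sigma^Z$ has
    efficiency $\eta$. Finally, \eqref{eq:sandwich} says that the
    spectrum of $\Psi^{-1/2}\Sigma\Psi^{-1/2}$ lies in $[1,1/\eta]$.
    The supremum of the possible $\eta$ is therefore $1/\kappa$.
  \end{proof}
\end{theorem}

\begin{example}
  Consider the example of~\cite{mazo}: two standard Gaussian inputs
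  with correlation $\rho$, and
  $f(x)=\beta_1x_1+\beta_2x_2+\alpha x_1x_2$. The best efficiency is
  $(1-|\rho|)/(1+|\rho|)$, attained at $\Psi=(1-|\rho|)I$. The indices
  are
  \[
    \sigma_{\{j\}}(f)=(1-|\rho|)(\beta_j^2+|\rho|\alpha^2),\qquad
    \sigma_{\{1,2\}}(f)=(1-|\rho|)^2\alpha^2.
  \]
  The interaction index vanishes exactly when the model is additive.
\end{example}

\subsection{Two-level inputs and Markov fields}

\begin{theorem}
  \label{thm:exact}
  Let $\sigma$ be a Sobol system for $X$.
  \begin{enumerate}[(i)]
  \item If $X$ takes its values in $\{-1,1\}^d$ and $\sigma$ has weak
    efficiency $\eta$, then some latent system has weak efficiency
    $\eta/2$.
  \item Let $D_1,\dots,D_q$ be a partition of $D$ such that the inputs
    in each $D_r$ are independent given $X_{D\sm D_r}$. Then there is
    a latent system, not depending on $\sigma$, such that
    $\tau^Z_f(A)\ge\tau_f(A)/q$ for all $f$ and $A$.
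  \end{enumerate}

  \begin{proof}
    For (i), let $\mathbf 1_x$ be the indicator of the point $x$, and
    let $x^j$ be $x$ with its $j$th sign reversed. Since
    $\sum_{B\subset D}\sigma_B(\mathbf 1_x)=\Pr\{X=x\}$, we can couple
    $X$ with a random set $B$ so that the pair has mass function
    $\sigma_B(\mathbf 1_x)$. The model $\mathbf 1_x+\mathbf 1_{x^j}$
    does not involve input $j$, so
    $\sigma_B(\mathbf 1_x)=\sigma_B(\mathbf 1_{x^j})$ for $j\in B$.
    Given $Z=(B,X_{D\sm B})$, the inputs in $B$ are therefore
    independent uniform signs, and the others are constant. Computing
    the two-point conditional variances gives
    \begin{align*}
      \tau^Z_f(\{j\})
      &=\tfrac14\sum_x\tau_{\mathbf 1_x}(\{j\})\,(f(x)-f(x^j))^2,\\
      \Tot_f(\{j\})
      &=\tfrac12\sum_x\Tot_{\mathbf 1_x}(\{j\})\,(f(x)-f(x^j))^2.
    \end{align*}
    Comparing the sums term by term proves (i).

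    For (ii), take $Z=(R,X_{D\sm D_R})$, where $R$ is uniform on
    $\{1,\dots,q\}$ and independent of $X$. By~\eqref{eq:latent},
    \eqref{eq:upper} and the nonnegativity of the indices,
    \[
      q\,\tau^Z_f(A)=\sum_r\Tot_f(A\cap D_r)
      \ge\sum_r\tau_f(A\cap D_r)\ge\tau_f(A).\qedhere
    \]
  \end{proof}
\end{theorem}

Part (ii) applies to inputs with the global Markov property on a graph
of chromatic number $q$, such as Markov chains and trees with $q=2$.
It also applies to every $X$ with $q=d$. The factor $d$ cannot be
improved in general (Appendix~\ref{sec:appendix}).

\subsection{Linear mixtures of independent sources}

Dependent inputs often arise as $X=OU$, where $O$ is an orthogonal
matrix and the sources $U_1,\dots,U_d$ are independent with a common
law $Q$. Let $s(Q)$ be the largest $s\ge0$ such that $Q$ is the
convolution of $N(0,s)$ with another law. Equivalently, it is the
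largest $s$ for which $\hat Q(u)e^{su^2/2}$ is a characteristic
function. The maximum is attained, by L\'evy's continuity theorem.

We call a sequence of $d\times d$ orthogonal matrices \emph{diffuse}
if there is a constant $K_0$ such that, for column indices $l,l'$
drawn independently and uniformly,
\[
  \Pr\Bigl\{d\sum_jO_{jl}^4\le K_0\Bigr\}\to1
  \qquad\text{and}\qquad
  d\sum_jO_{jl}^2O_{jl'}^2\to1\quad\text{in probability}.
\]
Normalized Hadamard matrices are diffuse. For two distinct columns of
a uniformly random orthogonal matrix, the two sums tend to 3 and 1 in
probability. (Realize the columns by orthonormalizing two Gaussian
vectors, and use the law of large numbers.) By Markov's inequality,
such matrices are therefore diffuse outside events of vanishing
probability.

\begin{theorem}
  \label{thm:sources}
  Let $Q$ have a finite fourth moment, a positive $C^2$ density
  $e^{-v}$, and finite Fisher information $J=\E v'(U_1)^2$. Let $X=OU$.
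  \begin{enumerate}[(i)]
  \item Along every diffuse sequence of matrices,
    $\limsup_{d\to\infty}\eta_1(X)\le J\,s(Q)$.
  \item If $v''\ge m>0$, then $\eta(X)\ge m\,s(Q)$ for every $d$ and
    every orthogonal $O$.
  \end{enumerate}
  Thus, for strongly log-concave sources and diffuse matrices, the
  best efficiency stays bounded away from zero if and only if
  $s(Q)>0$.
\end{theorem}

\begin{proof}
  For (ii), suppose that $s=s(Q)>0$ and write $U=U'+\sqrt s\,G$, with
  independent terms. Then $X=OU'+\sqrt s\,OG$, and
  Proposition~\ref{prop:gaussnoise} applies with $\Psi=sI$ and
  $\lambda=ms$.

  We turn to (i). Theorem~\ref{thm:main} will give Gaussian noise in
  $k$ sources simultaneously, on an event of fixed probability. One
  event cannot alter the laws of many independent sources, so the
  noise must be present in $Q$ itself.

  Center $Q$, and put $M=3\E U_1^4$, so that $\E X_j^4\le M$ for all
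  $j$. Suppose that systems with weak efficiency $\eta>0$ exist along
  a subsequence of dimensions. Fix $0<t<t'<\eta/J$. It suffices to
  show that $s(Q)\ge t$. Fix $k\ge1$, $c\in(0,1/4]$ and a large $K$.
  Below, $o(1)$ refers to $d\to\infty$ with these numbers fixed.

  \medskip\noindent\emph{Truncation.}
  Let $\bar X_j$ be $X_j$ clipped to $[-K,K]$. The variable
  $\ell_j=\sum_lO_{jl}v'(U_l)$ is minus the $j$th partial derivative of
  the log-density of $X$, and $\E\ell_j^2=J$. Integration by parts in
  $x_j$ gives
  \[
    \E\bigl[\ell_j\,(\bar X_j-\E(\bar X_j|X_{-j}))\bigr]
    =\Pr\{|X_j|<K\}\ge1-M/K^4.
  \]
  By the Cauchy--Schwarz inequality, for $K$ large enough we have
  \begin{equation}
    \label{eq:cramer}
    \eta\E\var(\bar X_j|X_{-j})\ge t'\qquad\text{for all $d$ and $j$}.
  \end{equation}

  \medskip\noindent\emph{Choice of sources.}
  By orthogonality,
  \[
    \frac1d\sum_l\E\Bigl(U_l-\sum_jO_{jl}\bar X_j\Bigr)^2
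    =\frac1d\sum_j\E(X_j-\bar X_j)^2\le M/K^2.
  \]
  At least half of the expectations on the left are thus at most
  $2M/K^2$. If $k$ columns are drawn independently and uniformly, they
  all have this property with probability at least $2^{-k}$. Using
  diffuseness, for large $d$ we can therefore choose distinct columns
  $l_1,\dots,l_k$ that have this property and satisfy
  \begin{equation}
    \label{eq:columns}
    d\sum_jO_{jl_r}^4\le K_0,\qquad
    d\sum_jO_{jl_r}^2O_{jl_{r'}}^2=1+o(1)\quad(r\ne r').
  \end{equation}
  Apply Theorem~\ref{thm:main} with $g_j(X_j)=\bar X_j/K$ and
  $\theta_j=K(O_{jl_1},\dots,O_{jl_k})$. Then $L\to0$
  by~\eqref{eq:columns}, and $\E|T_r-U_{l_r}|\le\sqrt{2M}/K$. Moreover
  $\sum_j(z\cdot\theta_j)^2\E g_j^2\le|z|^2\E U_1^2$.

  Put $\tilde T=W+\Gamma^{1/2}G$, with $G$ independent of $(S,W)$, and
  let $u\in\real$. Let $e_r$ denote the coordinate vectors. By
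  Theorem~\ref{thm:main}(iii), the characteristic functions of
  $\tilde T$ and $(U_{l_1},\dots,U_{l_k})$ differ by at most
  $C_u(c+1/K)+o(1)$ at the points $ue_r$ and $u(e_r-e_{r'})$. Here
  $C_u$ depends only on $u$ and $Q$. Expanding the square, and using
  the independence of the sources, we find
  \begin{equation}
    \label{eq:lln}
    \E\Bigl|\frac1k\sum_re^{iu\tilde T_r}-\hat Q(u)\Bigr|^2
    \le\frac1k+3C_u\Bigl(c+\frac1K\Bigr)+o(1).
  \end{equation}

  \medskip\noindent\emph{A common noise level.}
  Let $\bar\Gamma=K^2|S|/(cd)$ and
  $\mathcal E=\{\bar\Gamma\ge t\}$. Parts (i) and (ii) of
  Theorem~\ref{thm:main}, with~\eqref{eq:cramer}, give
  \[
    \E\bar\Gamma\ge t',\qquad
    \E\bar\Gamma^2\le M+\frac{K^4}{cd}.
  \]
  Since
  $\E\bar\Gamma\le t+(\E\bar\Gamma^2\,\Pr(\mathcal E))^{1/2}$, we have
  $\Pr(\mathcal E)\ge p:=(t'-t)^2/(2M)$ for large $d$. The number $p$
  does not depend on $k$, $c$ or $K$.

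  Consider the $k$ vectors $\sqrt d\,(O_{jl_r}^2-1/d)_{j\in D}$.
  By~\eqref{eq:columns}, their Gram matrix has norm at most
  $K_0+o(1)$. Their inner products with the vector
  $\mathbf 1_S/\sqrt d$, whose norm is at most 1, are the numbers
  $c(\Gamma_{rr}-\bar\Gamma)/K^2$. Hence, uniformly in $S$,
  \begin{equation}
    \label{eq:equal}
    \frac1k\sum_r|\Gamma_{rr}-\bar\Gamma|
    \le\frac{K^2}{c}\sqrt{\frac{K_0}{k}}+o(1).
  \end{equation}

  \medskip\noindent\emph{Deconvolution.}
  The function
  \[
    \chi(u)=\E\Bigl[\frac1k\sum_r
    e^{iuW_r-(\bar\Gamma-t)u^2/2}\Bigm|\mathcal E\Bigr]
  \]
  is a characteristic function, because $\bar\Gamma\ge t$ on
  $\mathcal E$. We also have
  $\E(e^{iu\tilde T_r}|S,W)=e^{iuW_r-\Gamma_{rr}u^2/2}$.
  Combining~\eqref{eq:equal} with~\eqref{eq:lln} gives
  \[
    \limsup_{d\to\infty}\bigl|e^{-tu^2/2}\chi(u)-\hat Q(u)\bigr|
    \le\frac{u^2K^2}{2c}\sqrt{\frac{K_0}{k}}
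    +\frac1{\sqrt p}
    \Bigl(\frac1k+3C_u\Bigl(c+\frac1K\Bigr)\Bigr)^{1/2}.
  \]
  Let $k\to\infty$, and then let $c\to0$ and $K\to\infty$. On every
  finite set of points, $\hat Q(u)e^{tu^2/2}$ is thus a limit of
  characteristic functions. It is positive definite, continuous, and
  equal to 1 at zero. By Bochner's theorem, $s(Q)\ge t$.
\end{proof}

\section{Return to the Sobol decomposition}
\label{sec:return}

One might expect the Sobol decomposition to survive, up to constants,
when the dependence is weak enough. Theorem~\ref{thm:sources} shows
that this is false for a standard notion of weak dependence.

\begin{corollary}
  \label{cor:weak}
  For every $\epsilon\in(0,1)$ there are input vectors $X\in\real^d$,
  $d\ge1$, with uncorrelated components and $C^\infty$ densities
  $e^{-V}$, such that
  \begin{equation}
    \label{eq:hessian}
    (1-\epsilon)I\preceq\nabla^2V\preceq(1+\epsilon)I
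  \end{equation}
  and $\eta_1(X)\to0$ as $d\to\infty$. For these inputs, no sequence
  of generalized Sobol decompositions satisfies~\eqref{eq:riesz} with
  $\gamma_+/\gamma_-$ bounded.

  \begin{proof}
    Let $b$ be a nonzero smooth function with compact support and
    $|b''|\le1$. Let $Q$ have density proportional to
    $e^{-y^2/2-\epsilon b(y)}$. This density is not real analytic,
    whereas every convolution with a nondegenerate Gaussian is. Hence
    $s(Q)=0$. Take $X=OU$ along a diffuse sequence. The covariance
    matrix of $X$ is a multiple of the identity, and~\eqref{eq:hessian}
    holds. The two claims follow from Theorem~\ref{thm:sources} and
    Section~\ref{sec:decomp}.
  \end{proof}
\end{corollary}

By contrast, every Gaussian vector that satisfies~\eqref{eq:hessian}
has $\eta(X)\ge(1-\epsilon)/(1+\epsilon)$, by Theorem~\ref{thm:gauss}.
The obstruction is also invisible to the Efron--Stein inequality.
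Indeed, Ascolani, Lavenant and Zanella~\cite{alz} proved
that~\eqref{eq:hessian} implies
\[
  \var f(X)\le\frac{1+\epsilon}{1-\epsilon}\sum_j\Tot_f(\{j\}).
\]
For the inputs of Corollary~\ref{cor:weak}, this consequence of the
Sobol decomposition thus holds almost without loss, while the indices
themselves have no dimension-free substitute.

\section{Conclusion}

The freedom to choose the sensitivity measure can be used to restore
nonnegative Sobol indices under dependence. How far it can be used is
governed by the independent noise in the inputs. If the inputs contain
enough of it, the latent system provides indices of all orders. They
can be estimated from~\eqref{eq:latent} without sampling any
conditional law of $X_A$ given $X_{D\sm A}$. If no such noise appears
in their sums, Theorem~\ref{thm:main} rules out every other system as
well.

The constructions extend beyond the variance. Suppose that a
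sensitivity measure of~\cite{mazo} is built from two conditionally
independent outputs and a discrepancy
$\frac12\sum_n(\Phi_n(y)-\Phi_n(y'))^2$, as are the Cram\'er--von
Mises and absolute-difference measures. It then equals
$\sum_n\Tot_{\Phi_n\circ f}$, and the indices
$\sum_n\sigma_B(\Phi_n\circ f)$ decompose it with the same efficiency.

Three limits of the results should be noted. Efficiency is a worst
case over all models, and the models~\eqref{eq:models} have
interactions of high order; we prove no obstruction for models of low
order. The obstruction uses (S3), which relates the indices of
different models, so it does not exclude an ad hoc nonnegative
approximation of each single function $\Tot_f$. And for two-level
inputs we compare only weak efficiencies. We do not know whether
latent systems are also nearly optimal for groups of such inputs.

\appendix

\section{Sobol indices without an exact latent variable}
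\label{sec:appendix}

The following example uses additive shares of products, a standard
device of cryptography~\cite{beaver}. It shows that Sobol systems are
strictly more general than latent systems, so that
Theorem~\ref{thm:main} cannot be deduced from a representation of the
inputs as a mixture of product measures.

\begin{proposition}
  For every $d\ge2$ and every prime $p>4^d$ there is a finitely
  supported $X$ such that
  \[
    \eta(X)\ge\frac{1-2^dp^{-1/2}}{1+2^dp^{-1/2}},
  \]
  while no latent system has weak efficiency above $p/((p-1)d)$.

  \begin{proof}
    Let $u_j$ ($j\in D$) and $r_{jk}$ ($j<k$) be independent and
    uniform on the field $\mathbf F_p$. Define $r_{kj}$ by
    \begin{equation}
      \label{eq:shares}
      r_{jk}+r_{kj}=u_ju_k.
    \end{equation}
    Let $X_j$ encode $(u_j,(r_{jk})_{k\ne j})$. Given $X_{-j}$, the
    variable $u_j$ is uniform and determines $X_j$.

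    \medskip\noindent\emph{Latent systems.}
    Suppose that a product measure carried by the support of $X$ has
    two nonconstant coordinates $j$ and $k$. Fix the other
    coordinates, and choose two values for each of these two. The
    values have $u_j\ne u'_j$ and $u_k\ne u'_k$. But the alternating
    sum of the four instances of~\eqref{eq:shares} gives
    $(u_j-u'_j)(u_k-u'_k)=0$, a contradiction. So every latent system
    has $\sigma^Z_B=0$ for $|B|\ge2$, and
    $\sum_j\tau^Z_f(\{j\})\le\E f(X)^2$. If $f$ is the indicator of a
    point of the support, then $\Tot_f(\{j\})=(1-1/p)\E f(X)^2$ for
    every $j$. This proves the second claim.

    \medskip\noindent\emph{Near orthogonality.}
    Let $f\in L^2(X_B)$ and $h\in L^2(X_C)$, with
    $\E(f|X_{B\cap C})=0$. We claim that
    \begin{equation}
      \label{eq:angle}
      |\E fh|\le p^{-1/2}\|f\|_2\|h\|_2.
    \end{equation}
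    It suffices to prove this conditionally on $X_{B\cap C}$. Put
    $u=u_{B\sm C}$, $u'=u_{C\sm B}$ and
    $R=(r_{jk})_{j\in B\sm C,\,k\in C\sm B}$. These are independent
    and uniform. Then $f$ is a function of $(u,R)$ and of further
    uniform shares, and $h$ is a function of $(u',uu'^\top-R)$ and of
    further uniform shares. The two sets of further shares are
    independent of each other and of $(u,u',R)$. Averaging them out
    preserves $\E fh$ and does not increase the norms. Expand both
    functions in characters of their matrix argument:
    \[
      \E fh=\sum_\Omega\E\bigl[f_\Omega(u)\,h_\Omega(u')\,
      e^{2\pi i\,u^\top\Omega u'/p}\bigr].
    \]
    The term $\Omega=0$ vanishes, because $f$ is centered. If
    $\Omega_{jk}\ne0$, condition on all coordinates of $u,u'$ except
    $u_j$ and $u'_k$. Parseval's identity on $\mathbf F_p$ then bounds
    the term by $p^{-1/2}\|f_\Omega\|_2\|h_\Omega\|_2$. Summing over
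    $\Omega$ with the Cauchy--Schwarz inequality
    proves~\eqref{eq:angle}.

    \medskip\noindent\emph{A decomposition.}
    Let $H_B$ be the orthogonal complement of
    $\sum_{C\subsetneq B}L^2(X_C)$ in $L^2(X_B)$, as
    in~\cite{chastaing,ilidrissi25}. By induction,
    $L^2(X_A)=\sum_{B\subset A}H_B$. If $B\not\subset C$ then
    \eqref{eq:angle} applies to $f\in H_B$ and $h\in H_C$. For any
    $f_B\in H_B$ it follows that
    \[
      \Bigl|\,\Bigl\|\sum_Bf_B\Bigr\|_2^2-\sum_B\|f_B\|_2^2\,\Bigr|
      \le2^dp^{-1/2}\sum_B\|f_B\|_2^2.
    \]
    The subspaces are therefore linearly independent. The elements of
    $H_B$ are centered for $B\ne\emptyset$, so~\eqref{eq:riesz} holds
    with $\gamma_\pm=1\pm2^dp^{-1/2}$. Section~\ref{sec:decomp} gives
    the first claim.
  \end{proof}
\end{proposition}

\end{document}
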